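\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dpos}{\delta^{\rm pos}}
\newcommand{\dsym}{\delta^{\rm sym}}
\newcommand{\spos}{s_{\rm pos}}
\newcommand{\ssym}{s_{\rm sym}}

\title{Proving the Positional-Symbolic Exclusion Principle\\ One Permutation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head may select tokens by where they are or by what they are. The exclusion principle of Urrutia et al.\ says that a head which nearly does both has nearly constant logits: their variance is at most the sum of the mean squared deviations from the two behaviors. We give a simpler proof of this theorem, with the same generality and the same constant. We complete one square for a fixed permutation of the input. The resulting bound is linear in the permuted logits, so summing over permutations produces the variance directly. No probability or independent copies are needed. The same square identifies all cases of equality, and gives an exclusion principle for the scores measured on trained models.
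\end{abstract}

\section{Introduction}

\begin{quote}
``Simplify, simplify.''
\end{quote}
\hfill --- \textit{Henry David Thoreau, Walden.}

\medskip
Transformers need to keep track of both the order of their tokens and their identity. In models with Rotary Positional Encoding (RoPE), these two jobs tend to be assigned to different frequencies \citep{barbero}. \citet{urrutia} turned the distinction into a question about symmetry. When the context is shuffled, the logits of a \emph{positional} head stay in place, while those of a \emph{symbolic} head travel with the tokens. Their main structural result, the \emph{positional-symbolic exclusion principle} \citep[Theorem~1]{urrutia}, shows that a head can approximate both behaviors only if its logits have small variance.

Their proof draws a random pair of positions and expresses the variance through two independent copies of a random logit. This suggests two questions:
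\begin{itemize}
\item Can the principle be read off directly from what happens under a single shuffle?
\item What exactly does the inequality lose?
\end{itemize}

\noindent\textbf{Contributions.} One computation answers both.
\begin{enumerate}
\item We prove the exclusion principle in full by completing a square and summing over permutations. The proof (Appendix~\ref{app:main}) relies on no outside result.
\item As by-products, we determine when equality holds, show that a RoPE head attains it, and bound the sum of the positional and symbolic scores. The main proof does not use these facts.
\end{enumerate}

\subsection{Related Work}

\paragraph{Positional and symbolic heads.}
The closest work is \citep{urrutia}, to which the definitions, the scores and Theorem~\ref{thm:main} are due. Its Appendix~A.2 contains the only earlier proof we know of, and Section~\ref{sec:principle} compares it with ours. The follow-up \citep{followup} studies how the two behaviors emerge during training, and uses the principle to interpret the fact that both scores are high at initialization.

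\paragraph{Averaging over a group.}
Our tools are classical. The square we complete is Apollonius' identity for the median of a triangle, a form of the parallelogram law. Averaging an orbit to show that an almost invariant vector is close to an invariant one is a standard argument for finite and compact groups; see \citep{bhv} for background. In machine learning, \citet{elesedy} use the same averaging to study invariant and equivariant predictors. We claim only the application of these tools to the exclusion principle.

\section{Preliminaries}

We use the setting of \citep{urrutia}. The only part of an attention head that matters here is its \emph{logit function} $L\colon(\R^d\times\mathbb{N})^2\to\R$. The number $L(x,i,y,j)$ is the logit that a query $x$ at position $i$ gives to a key $y$ at position $j$, and attention weights are obtained from logits by softmax. We assume nothing about $L$.

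Fix an input $\bar x=(x_1,\dots,x_n)$ with $n\ge2$, and put $m=n-1$. The logits from the last token to the earlier ones form a vector $\lambda\in\R^m$, with
\[
\lambda_j=L(x_n,n,x_j,j),\qquad
\mu=\frac1m\sum_{j=1}^m\lambda_j,\qquad
\Var(\lambda)=\frac1m\sum_{j=1}^m(\lambda_j-\mu)^2 .
\]
Norms are Euclidean, $\one$ is the all-ones vector, and $S_m$ is the group of permutations of $[m]=\{1,\dots,m\}$.

\section{Positional versus Symbolic attention under one permutation}

This section states the results and explains the idea. Complete proofs are in Appendix~\ref{app}.

\subsection{Definitions}

\begin{definition}[Positional and symbolic deviations \citep{urrutia}]\label{def:dev}
The vectors $\dpos$ and $\dsym$ have one coordinate for each $(\pi,j)\in S_m\times[m]$, given by
\[
\dpos(\pi,j)=L(x_n,n,x_{\pi(j)},j)-\lambda_j,\qquad
\dsym(\pi,j)=L(x_n,n,x_j,\pi(j))-\lambda_j .
\]
At the last token of $\bar x$, the head acts \emph{positionally} if $\dpos=0$ and \emph{symbolically} if $\dsym=0$.
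\end{definition}

To each $\pi\in S_m$ we attach two vectors of $\R^m$,
\[
v^\pi=\bigl(L(x_n,n,x_{\pi(j)},j)\bigr)_{j\in[m]},\qquad
\lambda^\pi=\bigl(\lambda_{\pi(j)}\bigr)_{j\in[m]} .
\]
Thus $v^\pi$ lists the logits that the head produces on the shuffled context. A positional head would produce $\lambda$, and a symbolic head would produce $\lambda^\pi$.

\subsection{The exclusion principle}\label{sec:principle}

The vector $v^\pi$ cannot be close to both $\lambda$ and $\lambda^\pi$ unless they are close to each other. If this happens for a typical $\pi$, then $\lambda$ is close to the average of its rearrangements, which is the constant vector $\mu\one$.

\begin{theorem}[Exclusion principle, \citet{urrutia}]\label{thm:main}
For every attention head and every input of length $n\ge2$,
\[
\Var(\lambda)\le\frac{\|\dpos\|^2+\|\dsym\|^2}{(n-1)!\,(n-1)} .
\]
\end{theorem}

\paragraph{Comparison with the original proof.}
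The argument in \citep{urrutia} has four steps:
(\textit{i}) it shows that $(j,\pi(j))$ is a uniform pair for random $j$ and $\pi$, and rewrites the norms as expectations;
(\textit{ii}) it exchanges the entries of this pair in the symbolic term;
(\textit{iii}) it applies the formula $\Var(X)=\frac12\mathbb{E}(X-Y)^2$, where $Y$ is an independent copy of $X$; and
(\textit{iv}) it applies $(a-b)^2\le2a^2+2b^2$.

We keep its idea of comparing one shuffled logit with two original ones. Our relabeling of coordinates corresponds to (\textit{ii}), and our completed square corresponds to (\textit{iv}). The saving is in (\textit{i}) and (\textit{iii}). Working with whole vectors lets us use $\|\lambda^\pi\|=\|\lambda\|$, which makes the bound linear in $\lambda^\pi$. We then need only the mean of the vectors $\lambda^\pi$, so the probability space, the joint distribution and the two-copy formula all drop out. The original proof is already short, and the gain is in the number of ingredients more than in length.

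\paragraph{The case of equality.}
The proof discards one square per permutation, so its loss can be read off exactly.

\begin{corollary}\label{cor:equality}
Equality holds in Theorem~\ref{thm:main} if and only if
\[
L(x_n,n,x_k,j)=\tfrac12(\lambda_j+\lambda_k)\qquad\text{for all } j,k\in[m].
\]
For every $n\ge3$, some RoPE head with two angles attains equality on an input with $\Var(\lambda)>0$. Hence the constant cannot be improved.
\end{corollary}

\subsection{Application to the Positional and Symbolic Scores}

Theorem~\ref{thm:main} concerns logits and all permutations. The experiments in \citep{urrutia} instead use attention weights and a selection of swaps. Since our square is completed for one permutation at a time, it applies there too.

Split the prompt into blocks, and let $d_i>0$ be the mean attention weight on block $i$. For a swap $t$ of blocks $i$ and $j$, put $p_t=(d_i,d_j)$ and $q_t=(d_j,d_i)$. Let $r_t$ be the pair of mean weights in the $i$-th and $j$-th block locations after the swap. Given coefficients $\alpha_t\ge0$ that sum to $1$, the scores of \citep{urrutia} are
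\[
\spos=\sum_t\alpha_t\frac{\langle r_t,p_t\rangle}{\|r_t\|\,\|p_t\|},\qquad
\ssym=\sum_t\alpha_t\frac{\langle r_t,q_t\rangle}{\|r_t\|\,\|q_t\|}.
\]

\begin{corollary}\label{cor:scores}
For every head, in any layer of a model,
\[
\sum_{t=\{i,j\}}\alpha_t\,\frac{(d_i-d_j)^2}{d_i^2+d_j^2}\le 2\,(2-\spos-\ssym).
\]
\end{corollary}

If both scores are at least $1-\varepsilon$, the left side is at most $4\varepsilon$. On average over the tested swaps, the two blocks then receive nearly equal mean attention. The corollary says nothing about untested blocks, or about the weights inside a block.

\section{Conclusions and future directions}

The exclusion principle is a statement about the triangle with vertices $\lambda$, $\lambda^\pi$ and $v^\pi$, summed over $\pi$. It is tight exactly when each $v^\pi$ is the midpoint of the opposite side. It would be interesting to measure the distance to this midpoint in trained models. That would show how much of a head's deviation from the two behaviors is forced by the variance of its logits.

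\appendix

\section{Proofs of section 3}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For vectors $v,p,q$ with $\|p\|=\|q\|$, we have
\begin{equation}\label{eq:square}
\|v-p\|^2+\|v-q\|^2=\langle p,\,p-q\rangle+\tfrac12\|2v-p-q\|^2,
\end{equation}
since both sides expand to $2\|v\|^2-2\langle v,p+q\rangle+2\|p\|^2$.

By Definition~\ref{def:dev}, the $j$-th entries of $v^\pi-\lambda$ and $v^\pi-\lambda^\pi$ are $\dpos(\pi,j)$ and $\dsym(\pi^{-1},\pi(j))$. As $\pi$ and $j$ vary, these list every coordinate of $\dpos$ and of $\dsym$ exactly once. The rearrangements $\lambda^\pi$ all have norm $\|\lambda\|$. Their average is $\mu\one$, because each $\lambda_k$ visits each position equally often. Hence \eqref{eq:square} gives
\[
\|\dpos\|^2+\|\dsym\|^2
=\sum_{\pi}\Bigl(\|v^\pi-\lambda\|^2+\|v^\pi-\lambda^\pi\|^2\Bigr)
\ge\sum_{\pi}\langle\lambda,\,\lambda-\lambda^\pi\rangle
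=m!\,\langle\lambda,\,\lambda-\mu\one\rangle .
\]
The last inner product is $\sum_j\lambda_j^2-m\mu^2=m\Var(\lambda)$, and $m=n-1$. \qed

\subsection{Proof of Corollary~\ref{cor:equality}}

By \eqref{eq:square}, the single inequality above loses exactly $\frac12\sum_\pi\|2v^\pi-\lambda-\lambda^\pi\|^2$. This vanishes if and only if $2L(x_n,n,x_{\pi(j)},j)=\lambda_j+\lambda_{\pi(j)}$ for all $\pi$ and $j$. Since $\pi(j)$ can be any $k\in[m]$, this is the stated condition.

For the example, let $U$ act on $\R^4=\R^2\oplus\R^2$ by rotations through the angles $0$ and $\theta=1/n$. Take the RoPE head with identity key and query matrices, so that $L(x,i,y,j)=\langle U^jy,U^ix\rangle$. For $k\in[n]$, put $c_k=\cos((n-k)\theta)$ and $x_k=(c_k,0,1,0)$. Since $c_n=1$, we get
\[
L(x_n,n,x_k,j)=c_k+c_j,\qquad \lambda_j=2c_j ,
\]
so equality holds. The cosine is strictly decreasing on $[0,1]$, so $c_1\ne c_2$. Thus $\Var(\lambda)>0$ when $n\ge3$. \qed

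\subsection{Proof of Corollary~\ref{cor:scores}}

Fix a swap $t=\{i,j\}$, and let $v,p,q$ be the unit vectors in the directions of $r_t,p_t,q_t$. These exist because attention weights are positive. Dropping the square on the right of \eqref{eq:square} gives
\[
4-2\langle v,p\rangle-2\langle v,q\rangle\ \ge\ 1-\langle p,q\rangle
=1-\frac{2d_id_j}{d_i^2+d_j^2}
=\frac{(d_i-d_j)^2}{d_i^2+d_j^2}.
\]
Multiply by $\alpha_t$ and sum over $t$. \qed

\end{document}
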